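# A Short Proof that the Conjugate Direction Sampler is Exact when it Completes

Claude

*Autonomous unpublished manuscript*

## Abstract

The conjugate direction (CD) sampler of Fox (2008) draws Gaussian vectors using only products with a symmetric positive definite $n\times n$ matrix $A$. In exact arithmetic, if it completes $n$ iterations, it returns $x\sim N(0,A^{-1})$ and $b=Ax\sim N(0,A)$. This holds for any starting vectors chosen independently of the sampler's random numbers.

I prove this from the update formulas by one short induction. The identities saying that the random numbers become coordinates of the sample also give, on subtraction, the orthogonality of the residual to past directions. A dimension count then shows that the next direction is conjugate to all its predecessors. No property of conjugate gradients is assumed. The same identities show that the sampler completes exactly when its first residual is orthogonal to no eigenvector of $A$.

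# Chapter 1. Introduction

Large Gaussian models are often specified by a precision matrix $A$ that is cheap to apply and expensive to factorize. Linear systems with such a matrix can be solved by the conjugate gradient (CG) method of Hestenes and Stiefel (1952). Fox (2008) turned that method into the CD sampler, which replaces each line minimization by a draw from a one-dimensional conditional distribution.

His main result is stated with his Algorithms 1 and 2 and Lemma 2.6.1. For symmetric positive definite (SPD) $A$ and exact arithmetic, a run that completes $n$ iterations ends with a state distributed as $N(0,A^{-1})$ and an auxiliary vector distributed as $N(0,A)$. The difficulty is that each direction is made conjugate only to the one before it, whereas exactness needs conjugacy to all earlier ones. Fox's development has eleven lemmas and three propositions. It uses projections in two inner products, a changing quadratic form that the state minimizes, and the collapse of a Gram–Schmidt sum.

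The shortest earlier route that I know is that of Ceriotti et al. (2007), who introduced essentially the same state update without the auxiliary vector. They observe that a move along one of a set of conjugate directions refreshes one coordinate and leaves the others alone, and they take conjugacy from the theory of CG. Parker and Fox (2012) also draw on that theory to analyse a related sampler. Féron et al. (2016) refer back to Fox for the conditional sampling result.

A complete proof by this route must therefore include a proof of the CG theorem, and the usual ones are of two kinds. The first proves that the residuals are mutually orthogonal, checks that the step lengths are non-zero, and divides by them to write $Ap_j$ in terms of two residuals (Hestenes and Stiefel, 1952; Greenbaum, 1997). The second identifies both the span of the residuals and the span of the directions with a Krylov space, and calls on a separate expanding-subspace theorem (Nocedal and Wright, 1999, Ch. 5). Ek and Forsgren (2020) instead derive the CG formulas from minimization over spans of gradients.

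The proof given here has no separate CG part. Two observations replace it.

- The state and the auxiliary vector record the *same* random numbers. The required orthogonality of the residual is then the difference of two identities that are needed anyway to identify the output.
- The first $k+1$ directions are linearly independent combinations of the $k+1$ vectors $r_0,Ap_0,\dots,Ap_{k-1}$. They must therefore span those vectors, whatever the coefficients are.

The ingredients are old. Refreshing coordinates is the idea of Ceriotti et al. and of Fox. Deducing conjugacy from the fact that $Ap_j$ lies in a space orthogonal to the residual is classical, and counting dimensions is a familiar way to identify Krylov spaces. The contribution is an arrangement that makes the other steps unnecessary.

The proof consists of Lemma 2.3.1 and Theorem 2.4.1. Section 2.5 checks that Fox's two implementations agree. Chapter 3 treats completion and repeated sampling, and is not used in the proof.

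## 1.1 Sampling a Gaussian by a linear map

Throughout, $A\in\mathbb R^{n\times n}$ is SPD and arithmetic is exact. The word "orthogonal" and the symbol $\perp$ refer to the Euclidean inner product.

**Remark 1.1.1** If $z\sim N(0,I_n)$ and $T$ is a fixed matrix, then $Tz\sim N(0,TT^{\mathrm T})$. This is the only fact about normal distributions used in proving the main theorem.

# Chapter 2. Exactness of the Conjugate Direction Sampler

## 2.1 Conjugate vectors

**Definition 2.1.1** Vectors $u_0,\dots,u_k$ are *$A$-orthonormal* if $u_i^{\mathrm T}Au_j=\delta_{ij}$, that is, if they are mutually conjugate and normalized.

**Remark 2.1.1** Such vectors are linearly independent, because multiplying $\sum_i c_iu_i=0$ by $u_j^{\mathrm T}A$ gives $c_j=0$.

## 2.2 Sequential algorithm

Let $z=(z_0,\dots,z_{n-1})^{\mathrm T}\sim N(0,I_n)$. The initial state $x_0$ and auxiliary vector $b_0$ are either fixed, or random and jointly independent of $z$. Put $p_0=r_0=b_0-Ax_0$.

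For $k=0,\dots,n-1$, the sampler breaks down if $p_k=0$. Otherwise iteration $k$ sets $u_k=p_k/\sqrt{p_k^{\mathrm T}Ap_k}$ and

$$x_{k+1}=x_k+(z_k-u_k^{\mathrm T}Ax_k)\,u_k, \tag{2.1}$$

$$b_{k+1}=b_k+(z_k-u_k^{\mathrm T}b_k)\,Au_k, \tag{2.2}$$

$$r_{k+1}=b_{k+1}-Ax_{k+1}=r_k-(u_k^{\mathrm T}r_k)\,Au_k, \tag{2.3}$$

$$p_{k+1}=r_{k+1}-(u_k^{\mathrm T}Ar_{k+1})\,u_k. \tag{2.4}$$

The second equality in (2.3) follows by substituting (2.1) and (2.2), whereupon $z_k$ cancels. The sampler *completes* if it performs all $n$ iterations.

**Remark 2.2.1** This is Algorithm 2 of Fox (2008) with $d=p_k^{\mathrm T}Ap_k$ absorbed into $u_k$. His other variables are $q=\sqrt d\,Au_k$, $e=u_k^{\mathrm T}Ax_k/\sqrt d$, $f=u_k^{\mathrm T}b_k/\sqrt d$ and $\alpha=z_k/\sqrt d$.

## 2.3 An invariant

**Lemma 2.3.1** After $k$ iterations,

$$u_j^{\mathrm T}Ax_k=z_j,\qquad u_j^{\mathrm T}b_k=z_j,\qquad u_j^{\mathrm T}Ap_k=0\qquad\text{for all } j<k. \tag{2.5}$$

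**Proof.** There is nothing to prove for $k=0$. Suppose that (2.5) holds up to $k$ and that iteration $k$ is performed. By the third identity, $u_0,\dots,u_k$ are $A$-orthonormal. Their span $V_k$ therefore has dimension $k+1$.

Multiply (2.1) by $u_j^{\mathrm T}A$ and (2.2) by $u_j^{\mathrm T}$. For $j=k$ both results equal $z_k$. For $j<k$ the added terms vanish, so both remain $z_j$. This proves the first two identities at $k+1$, and subtracting them gives

$$r_{k+1}\perp V_k. \tag{2.6}$$

By (2.4), each of $u_0,\dots,u_k$ is a combination of $r_0,\dots,r_k$. By (2.3), these are combinations of the $k+1$ vectors $r_0,Au_0,\dots,Au_{k-1}$. Since $\dim V_k=k+1$,

$$V_k=\operatorname{span}\{r_0,Au_0,\dots,Au_{k-1}\}. \tag{2.7}$$

Now multiply (2.4) by $u_j^{\mathrm T}A$. For $j=k$ the two terms cancel. For $j<k$ the result is $(Au_j)^{\mathrm T}r_{k+1}$, which is zero by (2.6) and (2.7). ∎

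## 2.4 Distribution of the state and the auxiliary vector

**Theorem 2.4.1** (Fox, 2008) Let $A$ be SPD, let $(x_0,b_0)$ be independent of $z$, and use exact arithmetic. Whether the sampler completes depends only on $A$ and $r_0$. Conditional on any value of $(x_0,b_0)$ for which it completes,

$$x_n\sim N(0,A^{-1})\qquad\text{and}\qquad b_n=Ax_n\sim N(0,A).$$

In particular, given completion, the output is independent of the initial vectors.

**Proof.** Fix $(x_0,b_0)$, which leaves the law of $z$ unchanged. The recurrences (2.3) and (2.4) do not involve $z$, so $A$ and $r_0$ determine the directions and whether the sampler completes. If it does, $U=[u_0,\dots,u_{n-1}]$ is a fixed square matrix, and Lemma 2.3.1 says that

$$U^{\mathrm T}AU=I_n,\qquad U^{\mathrm T}Ax_n=z=U^{\mathrm T}b_n .$$

Thus $U^{\mathrm T}A=U^{-1}$, so $x_n=Uz$, $b_n=Ax_n$ and $UU^{\mathrm T}=A^{-1}$. Remark 1.1.1 gives both distributions, and neither depends on $(x_0,b_0)$. ∎

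The invariant also describes an unfinished run.

**Corollary 2.4.1** Fix $(x_0,b_0)$ and suppose that $k\ge1$ iterations are performed. Then $x_k$ is distributed on the affine space $x_0+V_{k-1}$ with density proportional to $\exp(-\tfrac12x^{\mathrm T}Ax)$.

**Proof.** Put $v=x_0-\sum_{j<k}(u_j^{\mathrm T}Ax_0)u_j$, so that $u_j^{\mathrm T}Av=0$ for $j<k$. The affine space consists of the points $x=v+\sum_{j<k}t_ju_j$. For these, $t_j=u_j^{\mathrm T}Ax$ and $x^{\mathrm T}Ax=v^{\mathrm T}Av+\sum_j t_j^2$. The stated density is therefore the one under which the $t_j$ are independent standard normals. By (2.1) the point $x_k$ lies in the space, and by (2.5) it has $t_j=z_j$. ∎

## 2.5 The other implementation

Algorithm 1 of Fox (2008) differs only in replacing (2.4) by

$$p_{k+1}=r_{k+1}+\frac{r_{k+1}^{\mathrm T}r_{k+1}}{p_k^{\mathrm T}r_k}\,p_k=r_{k+1}+\frac{r_{k+1}^{\mathrm T}r_{k+1}}{u_k^{\mathrm T}r_k}\,u_k. \tag{2.8}$$

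**Proposition 2.5.1** Whenever iteration $k$ of (2.1)–(2.4) is performed, $u_k^{\mathrm T}r_k\neq0$ and (2.8) agrees with (2.4). Hence the two algorithms generate the same vectors, and Theorem 2.4.1 holds for both.

**Proof.** The formula defining $p_k$ shows that $r_k\in V_k$, and that $r_k\ne0$ because $p_k\neq 0$. By (2.5), $r_k$ is orthogonal to $u_0,\dots,u_{k-1}$. It is not orthogonal to itself, so $u_k^{\mathrm T}r_k\ne0$. Multiplying (2.3) by $r_{k+1}^{\mathrm T}$ and using (2.6) gives

$$r_{k+1}^{\mathrm T}r_{k+1}=-(u_k^{\mathrm T}r_k)(u_k^{\mathrm T}Ar_{k+1}),$$

so the coefficients of $u_k$ in (2.4) and (2.8) are equal. ∎

# Chapter 3. Repeated eigenvalues and repeated sampling

Fox (2008, Ch. 3) shows that a repeated eigenvalue prevents completion. The exact condition is the familiar one for CG to need all $n$ steps, and it follows quickly from (2.7).

**Proposition 3.0.1** The sampler completes if and only if no eigenvector of $A$ is orthogonal to $r_0$.

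**Proof.** If an eigenvector $w$ is orthogonal to $r_0$, then (2.3) and (2.4) keep every $r_k$ and $p_k$ in the $A$-invariant hyperplane $w^\perp$. That hyperplane cannot contain $n$ independent directions, so the sampler does not complete.

Conversely, suppose that the sampler breaks down. If $p_0=0$, every eigenvector is orthogonal to $r_0$. Otherwise some iteration $k\le n-2$ produces $p_{k+1}=0$. Then $r_k$ and $r_{k+1}$ both lie in $V_k$ by (2.4). Since $u_k^{\mathrm T}r_k\ne0$, (2.3) gives $Au_k\in V_k$. With (2.7), this shows that $V_k$ is a proper $A$-invariant subspace containing $r_0$. As $A$ is symmetric, $V_k^\perp$ contains an eigenvector. ∎

**Remark 3.0.1** An eigenspace of dimension two or more always contains a non-zero vector orthogonal to $r_0$, which recovers Fox's observation. If the eigenvalues are distinct, the initial residuals that lead to breakdown form a union of $n$ hyperplanes.

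## 3.1 Restarting

Fox suggests the following scheme for drawing several samples. Draw $c\sim N(0,I_n)$ and start from $x=0$, $b=c$. After each run of $n$ iterations, output $x$ and start a new run from that $x$ and $b=c$, with fresh random numbers.

**Corollary 3.1.1** If $A$ has $n$ distinct eigenvalues, then almost surely every run completes, and the outputs $y_1,y_2,\dots$ are independent with distribution $N(0,A^{-1})$.

**Proof.** Suppose that the first $m\ge0$ runs complete almost surely, with outputs that are i.i.d. $N(0,A^{-1})$ and independent of $c$. The next initial residual is $c$ if $m=0$, and otherwise $c-Ay_m\sim N(0,I_n+A)$. It has a density, so it almost surely avoids the hyperplanes of Remark 3.0.1. By Theorem 2.4.1, the law of $y_{m+1}$ given $(c,y_1,\dots,y_m)$ is $N(0,A^{-1})$. The result follows by induction on $m$. ∎

# Chapter 4. A Worked Example

## 4.1 A tridiagonal precision matrix

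Three dimensions are the fewest in which conjugacy is not immediate from (2.4). Take

$$A=\begin{pmatrix}1&1&0\\1&2&1\\0&1&2\end{pmatrix},\qquad x_0=(0,0,1)^{\mathrm T},\qquad b_0=(1,1,2)^{\mathrm T}.$$

Every $p_k^{\mathrm T}Ap_k$ below equals $1$, so $u_k=p_k$.

| $k$ | $r_k$ | $u_k$ | $Au_k$ | $x_{k+1}$ |
|---|---|---|---|---|
| 0 | $(1,0,0)$ | $(1,0,0)$ | $(1,1,0)$ | $(z_0,\ 0,\ 1)$ |
| 1 | $(0,-1,0)$ | $(1,-1,0)$ | $(0,-1,-1)$ | $(z_0+z_1+1,\ -z_1-1,\ 1)$ |
| 2 | $(0,0,1)$ | $(1,-1,1)$ | $(0,0,1)$ | $(z_0+z_1+z_2,\ -z_1-z_2,\ z_2)$ |

The plane spanned by $u_0$ and $u_1$ is also spanned by $r_0$ and $Au_0$, as in (2.7). The residual $r_2$ is normal to this plane, which is why $u_2$ is conjugate to $u_0$. No trace of $x_0$ remains in $x_3$, whose covariance is

$$\begin{pmatrix}3&-2&1\\-2&2&-1\\1&-1&1\end{pmatrix}=A^{-1}.$$

## 4.2 A concluding note

Equations (2.3) and (2.4) are the CG recurrences, so Lemma 2.3.1 proves the conjugacy of the CG directions along the way. A proof that quoted this conjugacy would still need the first two identities of (2.5), or an equivalent, and the argument of Theorem 2.4.1. Here the quoted theorem is replaced by one subtraction, one dimension count and one multiplication of (2.4).

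The proof of Theorem 2.4.1 uses no minimization, no powers of $A$, no Gram–Schmidt sum and no mutual orthogonality of residuals. It does not even need the step lengths to be non-zero. That fact, and the orthogonality of two consecutive residuals, first appear in Section 2.5, where formula (2.8) itself calls for them.
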